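# Optimal Complexity of Adaptive Methods for Variational Inequalities under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Vankov, Nedić and Sankar proved convergence rates for the Korpelevich and Popov methods on variational inequalities (VIs) with $\alpha$-symmetric, $p$-quasi sharp operators. For $\alpha=1$, their complexity bound is the classical one multiplied by a factor exponential in the initial distance to the solution set. Under the same assumptions, we show that this exponential is only an additive cost, independent of the accuracy. We also prove a matching lower bound for all deterministic methods. This determines the dimension-free oracle complexity up to a constant factor for all $\alpha\in(0,1]$ and $p\ge2$, with and without constraints, whenever the condition number exceeds a constant. The exponential term is unavoidable on a half-space, even if the operator vanishes at the solution. It disappears on the whole space, on Euclidean balls, and for globally monotone operators. A backtracking rule attains our bounds, up to additive logarithms, without knowing any parameter.

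## 1 Introduction

Let $U\subseteq\mathbb R^m$ be closed and convex, and let $F:U\to\mathbb R^m$. The variational inequality problem VI$(U,F)$ asks for a point $u^*\in U$ with
$$\langle F(u^*),u-u^*\rangle\ge0\quad\text{for all }u\in U.\tag{1}$$
It models constrained optimization, min-max problems and equilibria of games. The standard methods of Korpelevich (1976) and Popov (1980) were designed for monotone Lipschitz operators. Learning problems often lack both properties, which motivated $(L_0,L_1)$-smoothness (Zhang et al., 2020) and its $\alpha$-symmetric extension (Chen et al., 2023).

Vankov et al. (2024) analyzed both methods for $\alpha$-symmetric operators that are $p$-quasi sharp, and hence possibly non-monotone. The squared distance to the solution set decreases linearly for $p=2$ and as $O(k^{-2/(p-2)})$ for $p>2$. (We compare with this exponent, which is the one in their Table 1 and appendix.) Their analysis uses one lower bound on all stepsizes. When $\alpha=1$, that bound is exponentially small in $X=L_1D$, where $D$ is the initial distance. Chu et al. (2026) obtained the same exponents with a parameter-free method, again through a uniform lower bound on the stepsizes.

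More is known for monotone problems without constraints. Choudhury and Loizou (2025) removed the exponential from the accuracy-dependent term for strongly monotone operators. Greenberg and Loizou (2026) removed it entirely, obtaining $O(X^2+\frac{L_0}{\mu}\log\frac D\varepsilon)$, and left exponential-free guarantees under constraints for future work. Rudomanov et al. (2026) showed that the optimal additive cost in monotone root-finding is $X^{6/5}$, up to logarithms. They also showed that bounded feasible sets require an extra parameter, such as $\|F(u^*)\|$.

Two questions remain: (i) Is the exponential a feature of the problem or of the analysis? (ii) What is the best possible complexity for $\alpha$-symmetric, $p$-quasi sharp VIs?

| Problem | Best earlier bound | This paper | Optimal |
|---|---|---|---|
| Any $U$, $p=2$ | $\frac{L_*}{\mu}(1+Xe^X)\log\frac D\varepsilon$ | $\frac{L_*}{\mu}\big(\log\frac D\varepsilon+\frac{e^X}{1+X}\big)$ | yes |
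| Any $U$, $p>2$ | $\frac{L_*}{\mu}(1+Xe^X)\varepsilon^{2-p}$ | $\frac{L_*}{\mu}\big(\varepsilon^{2-p}+\frac{D^{2-p}e^X}{1+X}\big)$ | yes |
| $U=\mathbb R^m$, $p=2$ | row 1, unless $F$ is monotone | $\frac{L_0}{\mu}\log\frac D\varepsilon+X^2$ | yes |
| Ball of radius $R$, $p=2$ | row 1 | $(\frac{L_0}{\mu}+L_1R)\log\frac D\varepsilon+X^2$ | not claimed |
| Any $U$, $F$ monotone on $\mathbb R^m$, $p=2$ | row 1 | $\frac{L_*}{\mu}(\log\frac D\varepsilon+X)+X^2$ | not claimed |

*Table 1: Order of the number of operator calls needed to reach distance $\varepsilon$ from a unique solution when $\alpha=1$. Here $L_*=L_0+L_1\|F(u^*)\|$, and an additive $\log(D/\varepsilon)$ is omitted.*

Our contributions are as follows (see Table 1).

- We bound the complexity of the Korpelevich and Popov methods by an integral of a distance-dependent condition number (Theorems 4.2 and 5.1). The bound holds for all $\alpha\in(0,1]$ and $p\ge1$.
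- We remove the exponential on $\mathbb R^m$ and on strongly convex sets, without monotonicity. We also remove it on every closed convex set when $F$ is monotone on $\mathbb R^m$.
- We show that backtracking preserves these bounds up to additive logarithms (Theorem 6.1).
- We prove matching lower bounds for the general and the unconstrained classes (Theorem 7.1). To our knowledge, they are the first for these classes.

## 2 Assumptions on VI

Fix $L_0,L_1>0$ and $\alpha\in(0,1]$, and write
$$\ell(s)=L_0+L_1s^\alpha,\qquad \delta(s)=s/\ell(s).$$
Note that $\ell(2s)\le2\ell(s)$. Let $U^*$ be the solution set of (1). The following assumptions are those of Vankov et al. (2024).

**Assumption 2.1.** The operator $F$ is continuous and $\alpha$-symmetric: for all $u,v\in U$,
$$\|F(u)-F(v)\|\le\ell\Big(\max_{w\in[u,v]}\|F(w)\|\Big)\|u-v\|.\tag{2}$$

**Assumption 2.2.** The set $U$ is closed and convex, and $U^*\ne\emptyset$.

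**Assumption 2.3.** The operator $F$ is $p$-quasi sharp: for some $p\ge1$ and $\mu>0$,
$$\langle F(u),u-u^*\rangle\ge\mu\,\mathrm{dist}^p(u,U^*)\quad\text{for all }u\in U,\ u^*\in U^*.\tag{3}$$

Outside $U^*$, condition (3) gives $\|F(u)\|\ge\mu\,\mathrm{dist}^{p-1}(u,U^*)$. Hence $p<1$ would force $U=U^*$, and nothing is lost by excluding it. By (3) and Minty's lemma, $U^*=\{z\in U:\langle F(u),u-z\rangle\ge0\ \forall u\in U\}$, so $U^*$ is closed and convex.

For an initial point $x_0\in U\setminus U^*$, put $z_0=P_{U^*}(x_0)$ and $D=\|x_0-z_0\|$. Let $G$ bound $\|F\|$ on the solutions within distance $D$ of $z_0$, and let $L_*=\ell(G)$. For a unique solution one can take $G=\|F(u^*)\|$. Define $\varphi$ on $[0,\infty)$ by
$$\varphi'=\ell(\varphi),\qquad\varphi(0)=G.\tag{4}$$

We consider three settings. Each has a *profile* $\Lambda(r)$, which acts as the Lipschitz constant at distance $r$ from $U^*$.

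**Setting I.** There is no further assumption, and $\Lambda(r)=\ell(\varphi(r))$. For $\alpha=1$ this is $L_*e^{L_1r}$.

**Setting II.** Either $U=\mathbb R^m$ and $R=0$, or $U$ is strongly convex with radius $R>0$. The latter means that every outer normal $n$ to $U$ at a point $u$ satisfies
$$2R\langle n,u-v\rangle\ge\|n\|\,\|u-v\|^2\quad\text{for all }v\in U.\tag{5}$$
A Euclidean ball of radius $R$ is an example. The profile is
$$\Lambda(r)=L_0+\big(L_1^2(\mu r^p)^\alpha\big)^{1/(2-\alpha)}+L_1(\mu Rr^{p-2})^\alpha.$$

**Setting III.** Here $\alpha=1$, and $F$ extends to a continuous monotone operator that satisfies (2) on $\mathbb R^m$. The profile is $\Lambda(r)=L_*(1+L_1r)+L_1^2\mu r^p$.

In each setting, define the condition number at distance $r$ and its integral by
$$\kappa(r)=\frac{\Lambda(r)}{\mu r^{p-2}},\qquad I(\varepsilon)=\int_\varepsilon^D\kappa(r)\frac{dr}{r}.\tag{6}$$

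The letters $c,C$ denote positive constants that may change between lines. They depend only on $p$ in Theorems 4.2, 5.1 and 6.1, and only on $p$ and $\alpha$ elsewhere. We write $a\asymp b$ when $cb\le a\le Cb$.

## 3 Methods with Adaptive Stepsizes

The Korpelevich method starts from $h_0=x_0$ and iterates
$$u_k=P_U(h_k-\gamma_kF(h_k)),\qquad h_{k+1}=P_U(h_k-\gamma_kF(u_k)).\tag{7}$$
We use the stepsizes
$$\gamma_k=\frac1{4\ell(\|F(h_k)\|)}.\tag{8}$$
The Popov method starts from $u_0=h_{-1}=x_0$ and iterates
$$h_k=P_U(u_k-\gamma_kF(h_{k-1})),\qquad u_{k+1}=P_U(u_k-\gamma_kF(h_k)),\tag{9}$$
with
$$\gamma_k=\frac1{8\ell(\|F(h_{k-1})\|)}.\tag{10}$$
Stepsizes of the form (8) were used by Choudhury and Loizou (2025). Neither rule depends on $\mu$, on $p$, or on which setting holds.

## 4 Convergence Analysis for Korpelevich Method

We begin with the usual extragradient inequality, keeping a normal-cone term that is normally discarded.

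**Lemma 4.1.** Let $x\in U$, $v\in\mathbb R^m$ and $\gamma>0$. Put $y=P_U(x-\gamma v)$, $x^+=P_U(x-\gamma F(y))$ and $n=x-\gamma F(y)-x^+$. Then $\|x^+-y\|\le\gamma\|F(y)-v\|$, and for all $z\in U$,
$$\begin{aligned}\|x^+-z\|^2+\|x^+-y\|^2\le{}&\|x-z\|^2-\|x-y\|^2+2\gamma^2\|F(y)-v\|^2\\&-2\gamma\langle F(y),y-z\rangle-2\langle n,x^+-z\rangle.\end{aligned}\tag{11}$$

Two ideas lead from this lemma to our rates. First, we bound each stepsize in terms of the current distance to $U^*$ and integrate the resulting recursion. Second, a large value of $\|F\|$ makes either the step or the normal vector $n$ large. A large step always yields progress in (11), and a large normal vector does so when the boundary is curved.

The first of these two alternatives underlies the unconstrained bound of Greenberg and Loizou (2026). In Setting III we also test monotonicity at a point near a solution, an idea from Rudomanov et al. (2026, Lemma 3.1).

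**Theorem 4.2.** Let Assumptions 2.1–2.3 hold, and let $\Lambda$ be the profile of any setting that applies. For method (7) with stepsizes (8), put $E_k=\mathrm{dist}(h_k,U^*)$.

(a) Whenever $E_k>0$,
$$E_{k+1}\le\Big(1-\frac{c}{1+\kappa(E_k)}\Big)E_k.\tag{12}$$

(b) For $0<\varepsilon<D$, we have $E_k\le\varepsilon$ for all
$$k\ge C\big(\log(D/\varepsilon)+I(\varepsilon)\big).\tag{13}$$

(c) The sequences $\{h_k\}$ and $\{u_k\}$ have a common limit in $U^*$.

The proofs for this section are in Appendix B. To make (13) explicit, put $X=L_1D$ and $\Psi=\int_\varepsilon^Dr^{1-p}dr$. Thus $\Psi=\log(D/\varepsilon)$ for $p=2$, and $\Psi\asymp\varepsilon^{2-p}$ for $p>2$ and $\varepsilon\le D/2$.

**Corollary 4.3.** Let $0<\varepsilon\le D/2$.

**Case (a)** In Setting I with $\alpha=1$,
$$I(\varepsilon)\asymp\frac{L_*}{\mu}\Big(\Psi+\frac{D^{2-p}e^X}{1+X}\Big).$$

**Case (b)** In Setting I with $\alpha<1$,
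$$I(\varepsilon)\asymp\frac{L_*}{\mu}\Psi+\frac{L_1^{1/(1-\alpha)}}{\mu}\int_\varepsilon^Dr^{\frac1{1-\alpha}-p}\,dr.$$

**Case (c)** In Setting II with $\alpha=1$, $\ I(\varepsilon)\asymp\frac{L_0}{\mu}\Psi+X^2+L_1R\log\frac D\varepsilon$.

**Case (d)** In Setting III with $p=2$, $\ I(\varepsilon)\asymp\frac{L_*}{\mu}\big(\log\frac D\varepsilon+X\big)+X^2$.

The bound in Setting II does not involve $\|F(u^*)\|$. Constraints also matter when $\alpha<1$. For $p=2$, the accuracy-independent term is $L_1D^\alpha/\mu^{1-\alpha}$ raised to the power $\frac1{1-\alpha}$ in general, and to the power $\frac2{2-\alpha}$ on $\mathbb R^m$. Section 7 shows that both exponents are optimal.

With several solutions, $G$ can exceed the quantity $\|F(z_0)\|$ used by Vankov et al. (2024). Our iterates stay within distance $D$ of $z_0$, so their uniform bound on $\|F(h_k)\|$ can still be inserted in inequality (B.5) below. Their rates therefore remain valid for our stepsizes, up to constants.

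## 5 Convergence Analysis for Popov Method

The Popov stepsize is computed at $h_{k-1}$, whereas distance is measured at $u_k$. We show that the operator norms at these two points are always comparable, so the same analysis applies.

**Theorem 5.1.** Let Assumptions 2.1–2.3 hold. For method (9) with stepsizes (10), put
$$E_k^2=\mathrm{dist}^2(u_k,U^*)+\|u_k-h_{k-1}\|^2.$$
Then statements (a)–(c) of Theorem 4.2 hold.

The proof is in Appendix C.

## 6 Adaptive Backtracking

When $L_0$, $L_1$ and $\alpha$ are unknown, we run (7) with normalized stepsizes $\gamma_k=\beta_k/\|F(h_k)\|$, stopping if $F(h_k)=0$. Fix any $\beta_{-1}>0$. At iteration $k$, let $\beta_k$ be the first of $2\beta_{k-1},\beta_{k-1},\beta_{k-1}/2,\dots$ for which
$$\gamma_k\|F(u_k)-F(h_k)\|\le\tfrac12\|u_k-h_k\|.\tag{14}$$
This test is classical (Khobotov, 1987). Other backtracking rules for $\alpha$-symmetric VIs appear in the conference version of Vankov et al. (2024) and in Greenberg and Loizou (2026). We search over $\beta_k$ because the safe step length $\delta(\|F(u)\|)$ is $1$-Lipschitz in $u$. One doubling per iteration therefore keeps up with it.

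**Theorem 6.1.** Let Assumptions 2.1–2.3 hold, and let $0<\varepsilon\le D/2$. In each setting, the backtracking method reaches $\mathrm{dist}(h_k,U^*)\le\varepsilon$ after at most
$$C\big(\log(D/\varepsilon)+I(\varepsilon)\big)+3\log_2^+\frac{\delta(\|F(x_0)\|)}{\beta_{-1}}+\log_2^+\frac{\beta_{-1}}{\delta(\mu\varepsilon^{p-1})}$$
operator calls, including rejected trials. Here $\log_2^+=\max\{0,\log_2\}$.

The proof is in Appendix D.

## 7 Lower Bounds

A deterministic method knows $U$, the initial point $x_0=0$ and all parameters. It evaluates $F$ at adaptively chosen points of $U$ and returns a point $\hat u$. We impose no span condition.

**Theorem 7.1.** For $p\ge2$ and $\alpha\in(0,1]$, there are constants $K\ge1$ and $c>0$ with the following property. Let $L_0,L_1,\mu,D>0$, $G\ge0$ and $0<\varepsilon\le D/2$. Consider either of two cases.

**Case (a)** $U=\{u:\langle u,e_0\rangle\ge0,\ \|u\|\le S\}$ for a unit vector $e_0$ and $S\in[D,\infty]$, and $\Lambda$ is the profile of Setting I.

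**Case (b)** $U=\mathbb R^m$, $S=\infty$, $G=0$, and $\Lambda$ is the profile of Setting II with $R=0$.

Suppose that $\kappa(r)\ge K$ for all real $r\in(0,S]$, and let $m$ be sufficiently large. Then, for every deterministic method making at most $cI(\varepsilon)$ calls, there is an operator satisfying Assumptions 2.1–2.3 whose unique solution obeys
$$\|u^*\|\le D,\qquad\|F(u^*)\|=G,\qquad\|\hat u-u^*\|>\varepsilon.$$

For $p=2$, the hypothesis on $\kappa$ reads $L_*\ge K\mu$. In general it implies $I(\varepsilon)\ge\log(D/\varepsilon)$. Hence, under this hypothesis, **the deterministic oracle complexity is $\Theta(I(\varepsilon))$ in both cases, and the Korpelevich and Popov methods attain it.**

Two consequences for $\alpha=1$ and $p=2$ deserve mention.

- A half-ball requires order $e^X/X$ calls for large $X$, even when $F(u^*)=0$. A full ball of radius $D$ requires only polynomially many.
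- On $\mathbb R^m$, halving the distance costs order $L_0/\mu+X^2$. For strongly monotone operators, the method of Rudomanov et al. (2026) does so in $O(L_0/\mu+X^{6/5})$ calls. Quasi sharp problems are thus strictly harder.

The proof, in Appendix E, uses a resisting oracle (Nemirovsky and Yudin, 1983) and a nonlinear chain that reveals one direction per query, in the spirit of Carmon et al. (2020). Our chain masks coordinates of $u-u^*$ at several scales, and an inversion turns it into a quasi sharp operator. In Case (a) we add a component normal to the flat face. It raises $\|F\|$, and with it the variation permitted by (2), without revealing the solution.

## 8 Concluding Remarks

We have determined the deterministic, dimension-free complexity of $\alpha$-symmetric, $p$-quasi sharp VIs for $p\ge2$ and condition numbers above a constant. The exponential cost in earlier bounds is real, but it is paid only once. It vanishes if the feasible set is $\mathbb R^m$ or strongly convex, or if the operator is globally monotone.

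We leave open (i) lower bounds for randomized methods and for $p<2$; (ii) the optimal bounds in Setting III and in Setting II with $R>0$; and (iii) whether the exponential can be avoided when $F$ is monotone only on $U$.

## Appendix A. Technical Lemmas

The first lemma is a form of the standard Grönwall argument for generalized smoothness.

**Lemma A.1.** Let Assumption 2.1 hold, let $u,v\in U$, and put $s=\|F(v)\|$.

(a) If $s\le G$, then $\|F(u)\|\le\varphi(\|u-v\|)$.

(b) The function $\delta$ is nondecreasing, and $|\delta(\|F(u)\|)-\delta(s)|\le\|u-v\|$.

(c) If $\|u-v\|\le\delta(s)/2$, then $\|F(u)-F(v)\|\le2\ell(s)\|u-v\|$.

*Proof.* Let $\Phi(t)=\int_0^td\sigma/\ell(\sigma)$. Along a unit-speed segment, $f=\|F\|$ is Lipschitz, and $|f'|\le\ell(f)$ almost everywhere by (2). Hence $\Phi(\|F(\cdot)\|)$ is $1$-Lipschitz.

Part (a) follows from $\Phi(\varphi(r))=\Phi(G)+r$, and part (b) from $0\le\delta'\le\Phi'$. For (c), note that $\Phi(2s)-\Phi(s)\ge s/\ell(2s)\ge\delta(s)/2$. Thus $\|F\|\le2s$ on $[u,v]$, and (2) gives the claim. ∎

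**Lemma A.2.** Under Assumptions 2.1–2.3, $\mu r^{p-1}\le\varphi(r)$ for $0<r\le D$.

*Proof.* The point $u\in[z_0,x_0]$ with $\|u-z_0\|=r$ has distance $r$ from $U^*$. By (3) and Lemma A.1(a), $\mu r^{p-1}\le\|F(u)\|\le\varphi(r)$. ∎

## Appendix B. Korpelevich Method Analysis

**Proof of Lemma 4.1.** The first claim follows from nonexpansiveness of $P_U$. Since $x-x^+=\gamma F(y)+n$,
$$\|x^+-z\|^2=\|x-z\|^2-\|x-x^+\|^2-2\gamma\langle F(y),x^+-z\rangle-2\langle n,x^+-z\rangle.$$
The projection inequality $\langle x-\gamma v-y,x^+-y\rangle\le0$ gives
$$\|x-x^+\|^2\ge\|x-y\|^2+\|x^+-y\|^2-2\gamma\langle v,x^+-y\rangle.$$
Combine the two displays, and use $2\gamma\langle v-F(y),x^+-y\rangle\le2\gamma^2\|F(y)-v\|^2$. ∎

The next proposition serves all three methods.

**Proposition B.1.** Let Assumptions 2.1–2.3 hold. Let $y_k\in U$, $\gamma_k>0$, $x_{k+1}=P_U(x_k-\gamma_kF(y_k))$, and let $b_k\ge0$ with $b_0=0$. Put
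$$n_k=x_k-\gamma_kF(y_k)-x_{k+1},\quad Q_k^2=\|x_k-y_k\|^2+b_k^2,\quad E_k^2=\mathrm{dist}^2(x_k,U^*)+b_k^2.$$
Suppose that for all $k\ge0$ and $z\in U^*$,
$$\begin{aligned}\|x_{k+1}-z\|^2+b_{k+1}^2\le{}&\|x_k-z\|^2+b_k^2-\tfrac12Q_k^2\\&-2\gamma_k\langle F(y_k),y_k-z\rangle-2\langle n_k,x_{k+1}-z\rangle,\end{aligned}\tag{B.1}$$
$$\gamma_k\|F(y_k)-F(x_k)\|\le Q_k,\qquad\|x_{k+1}-y_k\|\le Q_k.\tag{B.2}$$
Suppose also that
$$\gamma_k\ge\frac1{16\,\ell(\|F(x_k)\|)}\quad\text{for all }k\ge k_0.\tag{B.3}$$
Then (12) holds for $k\ge k_0$, and $E_k\le\varepsilon$ once $k-k_0$ satisfies (13). Moreover, $x_k$ and $y_k$ converge to a common solution.

*Proof.* The three subtracted terms in (B.1) are nonnegative, by (3) and the projection inequality. Hence $E_k$ is nonincreasing, $E_k\le D$ and $\|x_k-z_0\|\le D$. By nonexpansiveness, $z_k=P_{U^*}(x_k)$ lies within distance $D$ of $z_0$. Therefore $\|F(z_k)\|\le G$.

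*Step 1: one iteration.* Fix $k\ge k_0$ with $r=E_k>0$. Drop the index $k$, and write $x^+=x_{k+1}$, $s=\|F(x)\|$, $\Lambda=\Lambda(r)$ and $\Delta=E_k^2-E_{k+1}^2$. Inequality (B.1) at $z=z_k$ gives
$$\Delta\ge\tfrac12Q^2+2\gamma\langle F(y),y-z\rangle+2\langle n,x^+-z\rangle.\tag{B.4}$$
For (12), it suffices to prove $\Delta\ge c\min\{r^2,\mu r^p/\Lambda\}$.

If $Q\ge r/6$, then $\Delta\ge r^2/72$. So assume $Q<r/6$. Since $\mathrm{dist}(x,U^*)\ge r-Q$, both $y$ and $x^+$ are at distance at least $r-3Q\ge r/2$ from $U^*$. By (3), (B.3) and (B.4),
$$\Delta\ge c\mu r^p/\ell(s).\tag{B.5}$$
Note also that (B.3) gives $\gamma s\ge\delta(s)/16$.

**Setting I.** Lemma A.1(a) gives $s\le\varphi(r)$, so (B.5) is the desired bound.

**Setting II.** By (B.5), we may assume $\ell(s)>2\Lambda$. Since $\Lambda\ge L_0$, we then have $s\ge\sigma:=(\Lambda/L_1)^{1/\alpha}$, and so $\delta(s)\ge\sigma/(2\Lambda)$. The definition of $\Lambda$ gives $\sigma^2\ge\Lambda\mu r^p$ and $\sigma\ge\mu Rr^{p-2}$. Therefore
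$$\delta(s)^2\ge\frac{\mu r^p}{4\Lambda},\qquad\delta(s)\ge\frac{\mu Rr^{p-2}}{2\Lambda}.\tag{B.6}$$
From (B.2) and $\gamma F(y)=x-x^+-n$,
$$\delta(s)/16\le\gamma s\le\gamma\|F(y)\|+Q\le\|n\|+3Q.$$
If $Q\ge\delta(s)/64$, then (B.4) and (B.6) give $\Delta\ge c\mu r^p/\Lambda$. Otherwise $\|n\|\ge\delta(s)/64$, so $U\ne\mathbb R^m$. In that case (5), (B.4) and (B.6) give
$$\Delta\ge\frac{\|n\|r^2}{4R}\ge\frac{c\mu r^p}{\Lambda}.$$

**Setting III.** By (B.5), we may assume $\ell(s)>25\Lambda$. Then $L_1s\ge24L_*(1+L_1r)$ and $\delta(s)\ge1/(2L_1)$, so $\gamma s\ge1/(32L_1)$. Since $\mu r^p/\Lambda\le L_1^{-2}$, it is enough to show $\Delta\ge cL_1^{-2}$. This is immediate if $Q\ge\gamma s/2$.

Otherwise $\|F(y)\|\ge s/2$ by (B.2). Let $w=z+F(y)/(L_1\|F(y)\|)$. Lemma A.1(a), applied on $\mathbb R^m$, gives $\|F(w)\|\le\varphi(1/L_1)\le3L_*/L_1$. Also $\|y-w\|\le2(1+L_1r)/L_1$. By monotonicity,
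$$\langle F(y),y-z\rangle\ge\frac{\|F(y)\|}{L_1}+\langle F(w),y-w\rangle\ge\frac{s}{2L_1}-\frac{6L_*(1+L_1r)}{L_1^2}\ge\frac s{4L_1}.$$
Hence $\Delta\ge\gamma s/(2L_1)\ge1/(64L_1^2)$. This proves (12) in all three settings.

*Step 2: integration.* Take $c\le1/2$ in (12), and put $t=c/(1+\kappa(r))$. We claim that $\kappa(r')\ge c'\kappa(r)$ for all $r'\in[(1-t)r,r]$, where $c'\in(0,1]$ depends only on $p$.

In Settings II and III, this holds because $r'\ge r/2$ and $\kappa$ is a nonnegative combination of powers whose exponents are bounded in terms of $p$. In Setting I, Lemma A.2 gives
$$tr\le\frac{\mu r^{p-1}}{2\Lambda(r)}\le\frac{\varphi(r)}{2\Lambda(r)}.$$
Since $\varphi'\le\Lambda(r)$ on $[0,r]$, we get $\varphi(r')\ge\varphi(r)/2$. Thus $\Lambda(r')\ge\Lambda(r)/2$, and the claim follows.

Consequently,
$$\int_{E_{k+1}}^{E_k}(1+\kappa(r'))\frac{dr'}{r'}\ge c't(1+\kappa(r))=cc'.$$
If $E_k>\varepsilon$, summing these bounds yields $cc'(k-k_0)<\log(D/\varepsilon)+I(\varepsilon)$. This is the complexity statement.

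*Step 3: convergence.* We now know that $E_k\to0$. By (B.1), $\|x_j-z_k\|\le E_k$ for all $j\ge k$. So $\{x_k\}$ is Cauchy, with limit in $U^*$. Finally, $Q_k^2\le2E_k^2\to0$, so $y_k$ has the same limit. ∎

**Proof of Theorem 4.2.** We have $\|u_k-h_k\|\le\gamma_k\|F(h_k)\|$. By Lemma A.1(c), every stepsize not exceeding (8) therefore satisfies (14). Take $x_k=h_k$, $y_k=u_k$ and $b_k=0$. Lemma 4.1 with $v=F(h_k)$, together with (14), gives (B.1) and (B.2). Condition (B.3) holds with $k_0=0$, so Proposition B.1 applies. ∎

**Proof of Corollary 4.3.** For the lower estimate in (a), use $\Lambda\ge L_*$ to obtain the first term, and integrate over $[D/2,D]$ to obtain the second. For the upper estimate, use $\Lambda\le eL_*$ on $[0,1/L_1]$. If $X>1$, also use
$$\int_{1/L_1}^D\kappa(r)\frac{dr}r=\frac{L_*L_1^{p-2}}{\mu}\int_1^Xe^tt^{1-p}dt\le C\frac{\kappa(D)}X.\tag{B.7}$$

For (b), equation (4) gives $\varphi(r)\ge\max\{G,((1-\alpha)L_1r)^{1/(1-\alpha)}\}$. It also gives $\varphi(r)\le G+r\Lambda(r)$, and hence $\Lambda(r)\le L_*+L_1r^\alpha\Lambda(r)^\alpha$. Together these show $\Lambda(r)\asymp L_*+(L_1r^\alpha)^{1/(1-\alpha)}$.

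Cases (c) and (d) follow by direct integration. ∎

## Appendix C. Popov Method Analysis

**Proof of Theorem 5.1.** Take $x_k=u_k$, $y_k=h_k$ and $b_k=\|u_k-h_{k-1}\|$. Write $s_k=\|F(h_k)\|$ and $\delta_k=\delta(s_k)$.

We show by induction that $b_k\le\delta_{k-1}/8$, starting from $b_0=0$. Since $\|h_k-u_k\|\le\delta_{k-1}/8$, the induction hypothesis gives $\|h_k-h_{k-1}\|\le\delta_{k-1}/4$. By Lemma A.1(c),
$$\gamma_k\|F(h_k)-F(h_{k-1})\|\le\tfrac14\|h_k-h_{k-1}\|\le\min\{Q_k/2,\ \delta_{k-1}/16\}.\tag{C.1}$$
The left side bounds $b_{k+1}$ by Lemma 4.1, and $\delta_k\ge\frac34\delta_{k-1}$ by Lemma A.1(b). Thus $b_{k+1}\le\delta_k/12$, which closes the induction.

Lemma 4.1 with $v=F(h_{k-1})$, together with (C.1), gives (B.1) and $\|x_{k+1}-y_k\|\le Q_k$. Next, Lemma A.1(c) gives
$$\|F(u_k)-F(h_{k-1})\|\le2\ell(s_{k-1})b_k=\frac{b_k}{4\gamma_k}\le\frac{s_{k-1}}4.$$
With (C.1), this proves the first inequality in (B.2). It also shows $s_{k-1}\le2\|F(u_k)\|$, which gives (B.3) with $k_0=0$. Now apply Proposition B.1. ∎

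## Appendix D. Analysis of Korpelevich Method with Backtracking

**Proof of Theorem 6.1.** As before, (14) implies (B.1) and (B.2). Put $\delta_k=\delta(\|F(h_k)\|)$. Every trial value at most $\delta_k/4$ passes the test, so
$$\beta_k\ge\min\{2\beta_{k-1},\ \delta_k/8\}.\tag{D.1}$$
By (14), $\|h_{k+1}-h_k\|\le\gamma_k\|F(u_k)\|\le\frac32\beta_k$. Lemma A.1(b) then gives $\delta_{k+1}\le\delta_k+\frac32\beta_k$. Hence the ratio $t_k=\delta_k/\beta_k$ satisfies
$$t_{k+1}\le\max\{8,\ t_k/2+3/4\}.$$
By induction, $t_k\le8+2^{-k}\delta_0/\beta_{-1}$. So (B.3) holds with $k_0=\lceil\log_2^+(\delta_0/\beta_{-1})\rceil$, and Proposition B.1 bounds the first index $T$ with $E_T\le\varepsilon$.

Iteration $k$ makes $3+\log_2(\beta_{k-1}/\beta_k)$ calls, so the total is $3T+\log_2(\beta_{-1}/\beta_{T-1})$. For $k<T$ we have $\|F(h_k)\|\ge\mu\varepsilon^{p-1}$. Thus (D.1) gives $\beta_{T-1}\ge\min\{\beta_{-1},\delta(\mu\varepsilon^{p-1})/8\}$, and the stated bound follows. ∎

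## Appendix E. Lower Bound Analysis

Write $\operatorname{lip}f(u)=\limsup_{u'\to u}\|f(u')-f(u)\|/\|u'-u\|$. By the mean value inequality, a continuous $F$ satisfies (2) if
$$\operatorname{lip}F(u)\le\ell(\|F(u)\|)\quad\text{at all but one point of }U.\tag{E.1}$$

### E.1 The chain

Fix $J\ge0$, $A\ge1$ and positive integers $n_0,\dots,n_J$ with $n_j\le An_{j+1}$. Put $N=\sum_jn_j$ and $r_j=2^{-j}D$. Split $\{1,\dots,N\}$ into consecutive blocks of sizes $n_0,\dots,n_J$, and let $j(i)$ be the block containing $i$. For $i$ in block $j$, define $a_i>0$ by
$$a_i^2=\frac{3r_j^2}{4n_j}\quad(j<J),\qquad a_i^2=\frac{r_J^2}{n_J}\quad(j=J).$$
Then $\sum_{i:\,j(i)\ge j}a_i^2=r_j^2$ and $a_i\le\sqrt A\,a_{i-1}$.

Let $e_0,e_1,\dots,e_N$ be orthonormal, with $e_0$ fixed. Put $u^*=\sum_{i\ge1}a_ie_i$, so that $\|u^*\|=D$. For $u\in\mathbb R^m$, write
$$v=u-u^*,\qquad\rho=\|v\|,\qquad\xi_i=\langle u,e_i\rangle,\qquad v_i=\xi_i-a_i.$$
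Let $\omega(t)=\max\{0,1-2|t|\}$ and $\zeta(t)=\min\{1,\max\{0,4t-1\}\}$. Define the masks $w_1=0$ and
$$w_i=\min\{\omega(\xi_{i-1}/a_{i-1}),\ \omega(\xi_i/a_i),\ \zeta(\rho/r_{j(i)})\}\quad(i\ge2),$$
and set
$$H(u)=v-\sum_{i=1}^Nw_iv_ie_i.$$
Finally, let $\nu(\rho)=\max(\{1\}\cup\{n_j:r_j/4<\rho<3r_j\})$.

**Lemma E.1.** The map $H$ is continuous and equals $v$ near $u^*$. For $u\ne u^*$:

(a) $\|H\|^2\le\langle H,v\rangle$, $\ \|H\|\le\rho$, and $\langle H,e_0\rangle=\langle u,e_0\rangle$;

(b) $\operatorname{lip}H\le6+3\sqrt A$;

(c) $\rho^2\le48A\,\nu(\rho)\|H\|^2$.

*Proof.* All masks are continuous and vanish when $\rho\le r_J/4$. Part (a) holds because $H$ multiplies each $v_i$ by a factor in $[0,1]$ and leaves the other components of $v$ unchanged.

(b) Let $u'=u+d$ with $d$ small, and put $d_i=\langle d,e_i\rangle$. Then
$$H(u')-H(u)=\Big(d-\sum_iw_i(u')d_ie_i\Big)-\sum_i\big(w_i(u')-w_i(u)\big)v_ie_i.$$
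The first term has norm at most $\|d\|$. If $|\xi_i|>a_i/2$, then $w_i$ vanishes near $u$. Otherwise $|v_i|\le3a_i/2$. Each function $\zeta(\cdot/r_j)$ is $(2/\rho)$-Lipschitz near $\rho$. Hence, for $i\ge2$,
$$|v_i|\,|w_i(u')-w_i(u)|\le3\sqrt A\,|d_{i-1}|+3|d_i|+2|v_i|\,\|d\|/\rho.$$
Taking the Euclidean norm over $i$ proves (b).

(c) If all masks vanish, then $H=v$. Otherwise, let $i\ge2$ be the first index with $w_i>0$, and let $j=j(i)$. Then $\rho>r_j/4$. Every index $i'$ with $w_{i'}>0$ has $i'\ge i$ and $|v_{i'}|\le3a_{i'}/2$. Therefore $\|v-H\|\le3r_j/2$, and $\|H\|\ge\rho/2$ if $\rho\ge3r_j$.

If $\rho<3r_j$, use $w_{i-1}=0$ and $|\xi_{i-1}|<a_{i-1}/2$ to get
$$\|H\|^2\ge v_{i-1}^2\ge\frac{a_i^2}{4A}\ge\frac{3r_j^2}{16An_j}\ge\frac{\rho^2}{48A\,\nu(\rho)}.\qquad∎$$

**Lemma E.2.** Let $T\le N/2$, $m\ge2N+2$ and $\tau^2=\sum_{i>T}a_i^2$. Suppose that, wherever $\rho\ge\tau$, the value $F(u)$ is a function of $(\rho,H(u))$, and that this function does not depend on $e_1,\dots,e_N$. Then, for every deterministic method making $T$ calls, these vectors can be chosen so that $\|\hat u-u^*\|\ge\tau$.

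*Proof.* After the $k$-th query is issued, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to the first $k$ queries. At the end, choose $e_{T+1},\dots,e_N$ orthogonal to the earlier vectors, to all queries and to $\hat u$. We must check that the $k$-th answer is determined by $e_1,\dots,e_k$.

At the $k$-th query $u$, we have $\xi_i=0$ for all $i\ge k$. Thus
$$\rho^2=\|u\|^2-2\sum_{i<k}a_i\xi_i+D^2\ge\sum_{i\ge k}a_i^2\ge\tau^2.$$
Fix $i>k$. The sum $\sum_{i'\ge k}a_{i'}^2$ includes all blocks after $j(i)$ and at least half of block $J$. Hence $\rho\ge r_{j(i)}/2$, and so $w_i=1$. It follows that
$$H(u)=u-\sum_{i\le k}(a_i+w_iv_i)e_i.$$
Both $\rho$ and $H(u)$ are therefore independent of the later vectors. Finally, $\hat u\perp e_i$ for $i>T$ gives $\|\hat u-u^*\|\ge\tau$. ∎

Now define
$$W=\mu\rho^p\frac H{\|H\|^2}\quad(\text{with }W(u^*)=0),\qquad Z=\frac{\mu\rho^p}{\|H\|^2}.$$
The map $W$ is continuous, since it equals $\mu\rho^{p-2}v$ near $u^*$. The derivative of $h\mapsto h/\|h\|^2$ has norm $\|h\|^{-2}$. Lemma E.1 therefore gives, for $u\ne u^*$,
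$$\langle W,v\rangle\ge\mu\rho^p,\quad\|W\|^2=\mu\rho^pZ,\quad\operatorname{lip}W\le(p+6+3\sqrt A)Z,\quad Z\le48A\mu\rho^{p-2}\nu(\rho).\tag{E.2}$$
Also, $\langle W,e_0\rangle\ge0$ whenever $\langle u,e_0\rangle\ge0$.

### E.2 Proof of Theorem 7.1

Each operator below satisfies $\langle F(u),u-u^*\rangle\ge\mu\rho^p$ on $U$, and $F(u^*)=Ge_0$. In Case (a), the first property uses $\langle e_0,v\rangle=\langle e_0,u\rangle\ge0$. The second property shows that $u^*$ is a solution. The first shows that there is no other solution and that (3) holds.

It remains to verify (E.1) and to count queries. The constants $C$ below do not depend on $K$, which is chosen last.

**Step 1: doubling profiles.** Suppose that $\Lambda(2r)\le q\Lambda(r)$ for $r\le D$, where $q$ depends only on $p$ and $\alpha$. This covers three situations:

- Case (b), with $q=2^p$.
- Case (a) with $\alpha=1$ and $X\le4$, with $q=e^4$.
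- Case (a) with $\alpha<1$, with $q=2^{\alpha/(1-\alpha)}$. Indeed, $(\varphi^{1-\alpha})'=(1-\alpha)(L_0\varphi^{-\alpha}+L_1)$ is nonincreasing. So $\varphi^{1-\alpha}$ is concave and nonnegative, and $\varphi(2r)\le2^{1/(1-\alpha)}\varphi(r)$.

In all three, $\Lambda$ is nondecreasing. Let $J$ be the largest index with $r_J\ge2\varepsilon$, and let $n_j=\lfloor\kappa(r_j)/K\rfloor$. Since $\kappa(r_j)\ge K$, we have $n_j\ge\kappa(r_j)/(2K)$. Since $\kappa(r_j)\le q\kappa(r_{j+1})$, we may take $A=2q$.

The intervals $[r_j/4,r_j]$ cover $[\varepsilon,D]$, and $\kappa\le4^{p-2}\kappa(r_j)$ on the $j$-th one. Hence
$$I(\varepsilon)\le CKN.\tag{E.3}$$

On $U$ we have $\rho/2\le S$, so the hypothesis on $\kappa$ gives $\mu\rho^{p-2}\le2^{p-2}\Lambda(\rho/2)/K$. If $r_j/4<\rho<3r_j$, then
$$\mu\rho^{p-2}n_j\le3^{p-2}\Lambda(r_j)/K\le3^{p-2}q^3\Lambda(\rho/2)/K.$$
By (E.2), it follows that
$$Z\le\theta\Lambda(\rho/2),\qquad\theta=C/K.\tag{E.4}$$

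In Case (a), set $F=W+\varphi(\rho/2)e_0$. Then $\|F\|\ge\langle F,e_0\rangle\ge\varphi(\rho/2)$. For large $K$,
$$\operatorname{lip}F\le(C\theta+\tfrac12)\Lambda(\rho/2)\le\ell(\varphi(\rho/2))\le\ell(\|F\|).$$

In Case (b), set $F=W$ and $P=\mu\rho^p$. By (E.4), either $Z\le2\theta L_0$ or $Z\le2\theta(L_1^2P^\alpha)^{1/(2-\alpha)}$. In the second alternative, raise both sides to the power $1-\alpha/2$ and multiply by $Z^{\alpha/2}$. For $2\theta\le1$, this gives
$$Z\le\sqrt{2\theta}\,L_1(PZ)^{\alpha/2}=\sqrt{2\theta}\,L_1\|F\|^\alpha.$$
In both alternatives, $\operatorname{lip}F\le CZ\le\ell(\|F\|)$ for large $K$.

For $T\le N/2$, Lemma E.2 gives $\|\hat u-u^*\|\ge r_J/\sqrt2>\varepsilon$. Together with (E.3), this proves the theorem for doubling profiles.

**Step 2: Case (a) with $\alpha=1$ and $X>4$.** By (B.7),
$$I(\varepsilon)\le I'+C\kappa(D)/X,$$
where $I'=\int_\varepsilon^{4/L_1}\kappa(r)\,dr/r$ if $\varepsilon\le2/L_1$, and $I'=0$ otherwise. If $I'\ge I(\varepsilon)/2$, apply Step 1 with $4/L_1$ in place of $D$. It therefore suffices to prove a lower bound of order $\kappa(D)/X$.

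Since $\Lambda(r)=L_*e^{L_1r}$ and $\kappa(1/L_1)\ge K$,
$$\kappa(r)\ge K(L_1r)^{2-p}e^{L_1r-1}\quad\text{for all }r>0.\tag{E.5}$$
In particular, $X^2\le C\kappa(D)/K$. Use a single block: $J=0$, $A=1$ and $N=\lfloor\kappa(D)/K\rfloor$. Let $\chi(\rho)$ be $0$ for $\rho\le D-2/L_1$, be $1$ for $\rho\ge D-1/L_1$, and be linear in between. Put
$$\widetilde W=(1-\chi(\rho))\,\mu\rho^{p-2}v+\chi(\rho)W.$$
Then $\langle\widetilde W,v\rangle\ge\mu\rho^p$ and $\langle\widetilde W,e_0\rangle\ge0$ on $U$.

By (E.2), $\operatorname{lip}W\le C\mu\rho^{p-2}+C\Lambda(D)/K$. The variation of $\chi$ matters only for $D-2/L_1\le\rho\le D-1/L_1$. There it contributes at most
$$L_1(\|W\|+\mu\rho^{p-1})\le C\mu D^{p-2}X\sqrt{\kappa(D)/K}\le C\Lambda(D)/K.$$
Consequently,
$$\operatorname{lip}\widetilde W\le C\mu\rho^{p-2}+\frac CK\Lambda(D)\,\mathbf 1\{\rho\ge D-2/L_1\}.$$
For $\rho\ge D-2/L_1$ we have $\Lambda(D)\le e^4\Lambda(\rho)e^{-L_1|\rho-D|}$. Combining this with (E.5), we obtain $\operatorname{lip}\widetilde W\le\vartheta(\rho)\Lambda(\rho)$, where
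$$\vartheta(\rho)=\frac CK\Big((L_1\rho)^{p-2}e^{-L_1\rho}+e^{-L_1|\rho-D|}\Big).$$

Choose $K$ so large that $\vartheta\le1/2$ and $L_1\int_0^\infty\vartheta\le1/4$. Define
$$g(\rho)=\int_0^\rho(1-2\vartheta(t))\,dt,\qquad F=\widetilde W+\varphi(g(\rho))\,e_0.$$
Since $g(\rho)\ge\rho-1/(2L_1)$, we have $\Lambda(g(\rho))\ge\Lambda(\rho)/2$. Also $\|F\|\ge\varphi(g(\rho))$ on $U$. Therefore
$$\operatorname{lip}F\le\vartheta(\rho)\Lambda(\rho)+(1-2\vartheta(\rho))\Lambda(g(\rho))\le\Lambda(g(\rho))\le\ell(\|F\|),$$
which is (E.1).

Finally, let $T\le\kappa(D)/(2KX)$, so that $T\le N/X\le N/2$. Then
$$\tau=D\sqrt{1-T/N}\ge D-1/L_1>\varepsilon.$$
Wherever $\rho\ge\tau$ we have $\chi=1$, so $F$ is a fixed function of $(\rho,H)$ there. Lemma E.2 gives $\|\hat u-u^*\|>\varepsilon$, which completes the proof. ∎
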